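\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat T}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lap}{\lessapprox}

\begin{document}
\title{The Optimal Way to Distribute Features and Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A data matrix can be divided among $M$ machines by observations, by features, by both, or in any other pattern. We determine which division needs the least communication. For ridge regression with a $d\times d$ matrix, condition number of order $\kappa$ and accuracy $\epsilon\le1/\kappa$, the minimum over all balanced partitions of the entries and all interactive protocols is $\Theta(d\sqrt{M\kappa}\log(1/\epsilon))$ bits. This holds once $M$ and $\kappa$ exceed a constant and $d$ exceeds a polynomial in $M\kappa/\epsilon$. The doubly distributed square grid attains the minimum, while distributing only observations or only features costs a factor $\sqrt M$ more. The result follows from a lower bound for every individual partition. It places no restriction on messages, rounds or local computation, and it holds already for i.i.d.\ Gaussian data.\\
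\noindent\textbf{Keywords.} distributed optimization, data layout, communication complexity, lower bounds
\end{abstract}

\section{Introduction}
Before a model is trained on a cluster, someone decides which machine stores which entries of the data matrix. We call this decision the \emph{layout}. Most algorithms assume that each machine holds whole observations or whole features. Nathan and Klabjan \cite{NK} and Fang and Klabjan \cite{FK} study the doubly distributed layout, in which the matrix is cut into a $P\times Q$ grid. To save communication, the SODDA method of \cite{FK} samples observations, features and gradient coordinates, and takes local steps between exchanges.

This raises two questions. Is a grid the right way to store the data? And how much can sampling, local work or any other device save? For a fixed iteration the accounting is simple. One gradient requires $(P+Q)d$ numbers on a grid, which is $2d\sqrt M$ for a square grid and about $dM$ for a partition by rows. This count says nothing about other algorithms. A machine that owns whole rows can solve local problems exactly, and an irregular layout might suit a method that nobody has designed yet.

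We answer both questions for ridge regression in high dimension, optimizing over the layout and the algorithm together. Our contributions are as follows.
\begin{itemize}
\item We attach to every layout a combinatorial parameter $\sigma$, its \emph{spread}, and prove that every protocol needs $\Omega(\sigma d\sqrt\kappa\log(1/\epsilon))$ bits. The hard instance is the same for all layouts, namely a Gaussian matrix.
\item We give a matching algorithm for every grid. Sampling and local steps can therefore improve on it only by a constant factor in the worst case.
\item We conclude that the square grid is optimal among all balanced layouts, and that every nearly optimal layout has a constant fraction of its entries arranged in grid-like blocks.
\item We show that the factor $\sqrt M$ is due to storing each entry once. It disappears if two copies of the data are allowed.
\end{itemize}

Section 2 reviews earlier work. Section 3 defines the model and presents the algorithm. Section 4 states the theorems and outlines the lower bound. All proofs are in the appendix.

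\section{Related Work}
We know of no earlier lower bound for this problem that covers arbitrary layouts and unrestricted messages. The closest results fix the layout, the form of the algorithm, or both.

\medskip\noindent\textit{\textbf{Distributed observations:}} Tsitsiklis and Luo \cite{TL} introduced the bit complexity of convex optimization. Their lower bound and the multiparty bound of Korhonen and Alistarh \cite{KA} allow arbitrary messages but do not grow with $\kappa$. Arjevani and Shamir \cite{AS} prove that about $\sqrt\kappa\log(1/\epsilon)$ rounds are needed by methods whose iterates lie in prescribed spans. The regression bounds of \cite{VWW,G} are governed by $d^2$ and the bit length of the input, whereas we study the regime in which far fewer than $d^2$ bits suffice. Braverman et al.\ \cite{BHSW} remove the span assumption for matrix-vector queries, which are a special kind of message.

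\medskip\noindent\textit{\textbf{Distributed features:}} Chen, Luo and Zhang \cite{CLZ} give round lower bounds for a restricted class of algorithms. Ma and Tak\'a\v c \cite{MT} compare the two one-dimensional layouts for one particular method.

\medskip\noindent\textit{\textbf{Distributed observations and features:}} Algorithms for grids include block splitting \cite{PB}, RADiSA \cite{NK}, SODDA \cite{FK} and DSCOVR \cite{X}. In numerical linear algebra, the bounds of \cite{ITT,B} apply to arbitrary layouts, but they assume that a prescribed set of arithmetic operations is performed. Our Lemma \ref{l:spread} is the elementary counting step behind bounds of that kind. The difficulty here is to show that the count also constrains protocols that never form a matrix-vector product.

\medskip\noindent\textit{\textbf{Techniques:}} The reformulation in Appendix A is the coherent potential construction of Soven \cite{So}, known in free probability as subordination. Lemma \ref{l:mom} is a standard resolvent calculation \cite{PS}. The extra messages of Lemma \ref{l:reg} are inspired by correlation rounding \cite{RT} and by density restoration in lifting theorems \cite{GPW}. The algorithm combines Nesterov's method \cite{N} with error feedback \cite{Se} and quantization of differences \cite{Mi}.

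\section{Algorithm}
Given $X\in\R^{d\times d}$, whose rows are observations, and labels $y\in\R^d$, we minimize
\begin{equation}\label{obj}
F(w)=\|Xw-y\|^2+\kappa^{-1}\|w\|^2,\qquad \kappa\ge1 .
\end{equation}
The minimizer is $w^*$, and $\hat w$ is \emph{$\epsilon$-accurate} if $F(\hat w)-F(w^*)\le\epsilon$. An instance is \emph{normalized} if $\|X\|\le3$ and $\|y\|\le1$. Its condition number is then at most $9\kappa+1$. Unmarked norms are Euclidean or operator norms.

A \emph{layout} is a partition $E_1,\dots,E_M$ of $[d]\times[d]$, chosen before the data. Machine $i$ knows the entries of $X$ in $E_i$ and the labels of the rows that meet $E_i$. The layout is \emph{balanced} if $|E_i|\le 2d^2/M$ for all $i$. The $P\times Q$ \emph{grid} splits the rows into $P$ and the columns into $Q$ groups, as evenly as possible, and gives block $X_{pq}$ to machine $(p,q)$.

In a \emph{protocol}, machines write bits on a common blackboard. The bits written so far determine the next speaker. Each bit is an arbitrary measurable function of the speaker's data, the blackboard and random coins. The output $\hat w$ is a function of the blackboard and the public coins, and the cost is the maximum number of bits written. A broadcast is charged only once.

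Algorithm \ref{alg} runs on a grid. It uses the following way to \emph{track} a private sequence of vectors $b_0,b_1,\dots$ by a public sequence $\tilde b_0,\tilde b_1,\dots$. Terms with negative index are zero. At time $t$ the machine rounds each coordinate of $b_t-n_{t-1}-\tilde b_{t-1}$, independently and without bias, to an adjacent multiple of a mesh $\gamma_t$. It stores the rounding error as $n_t$ and writes the resulting integers in signed unary. Everyone adds the rounded vector to $\tilde b_{t-1}$, so that
\begin{equation}\label{track}
\tilde b_t=b_t+n_t-n_{t-1}.
\end{equation}

\begin{algorithm}[H]
\caption{Accelerated descent with tracked block products}\label{alg}
\begin{algorithmic}[1]
\State $\beta\gets1-(20\kappa)^{-1/2}$, \ $\gamma_t^2\gets\beta^t/((P+Q)d)$, \ $w_0=w_{-1}\gets0$
\For{$t=0,1,2,\dots$}
\State $z_t\gets w_t+\beta(w_t-w_{t-1})$
\State machine $(p,q)$ tracks $X_{pq}z_{t,q}-1_{\{q=1\}}y_p$; summing over $q$ gives $\rho_t\in\R^d$
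\State machine $(p,q)$ tracks $X_{pq}^T\rho_{t,p}$; summing over $p$ gives $g_t\in\R^d$
\State $w_{t+1}\gets z_t-(g_t+z_t/\kappa)/20$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
A \emph{line} is a row or a column. Let $f_i(b)$ be the fraction of line $b$ held by machine $i$. An entry $(r,c)\in E_i$ has \emph{spread} $1/\min\{f_i(r),f_i(c)\}$. The spread $\sigma$ of the layout is the largest number such that at least three quarters of the entries have spread at least $\sigma$. For the $P\times Q$ grid, $\sigma$ is of order $\max\{P,Q\}$. If every line is dealt evenly to all machines, it is of order $M$.

Below, $C_0$ is a large and $c_0$ a small positive absolute constant.

\subsubsection*{Assumption 1:}
\begin{itemize}\item We have $\kappa\ge C_0$, $0<\epsilon\le1/\kappa$ and $d\ge(M\kappa/\epsilon)^{C_0}$.\end{itemize}
\subsubsection*{Assumption 2:}
\begin{itemize}\item The entries of $X$ are independent $N(0,1/d)$ variables, and $y$ is a fixed unit vector known to all machines.\end{itemize}
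Some polynomial lower bound on $d$ is unavoidable, since the machines can always write down the whole matrix. We have not tried to optimize the exponent. Our main result is the following.

\begin{theorem}\label{t:lower}
Let Assumptions 1 and 2 hold, and consider any layout with spread $\sigma\ge C_0$. A protocol that writes at most
\[
c_0\,\sigma\, d\sqrt\kappa\,\log(1/\epsilon)
\]
bits returns an $\epsilon$-accurate point with probability at most $1/5$.
\end{theorem}
\begin{proof}See Appendices A--E.\end{proof}

The proof has three parts. First, we rewrite the optimality condition as a system $v_i=T_i(y+\sum_{j\ne i}v_j)$. The matrix $T_i$ depends only on the data of machine $i$ and has mean almost zero. No machine acts directly on its own output, so local computation has been absorbed into $T_i$.

Second, we follow an observer who reads the blackboard and solves the same system with each $T_i$ replaced by its posterior mean. At the price of doubling the expected length of the protocol, the increments of this solution that are due to one machine become generic vectors for all the others. Their squared coordinates then move like the mass of a random walk on the lines, killed at rate about $\kappa^{-1/2}$.

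Third, this walk frequently moves to a line of which the acting machine holds a share at most $1/\sigma$. A transportation inequality shows that learning the outcome of such moves takes about $\sigma d$ bits. A stretch of the protocol that reveals less removes only an $O(\kappa^{-1/2})$ fraction of the observer's remaining error.

The next theorem shows that the bound is attained on grids, with no extra logarithm for numerical precision.

\begin{theorem}\label{t:upper}
Let $\kappa\ge1$ and $0<\epsilon\le1/2$. On the $P\times Q$ grid, Algorithm \ref{alg}, suitably stopped, writes $O((P+Q)d\sqrt\kappa\log(1/\epsilon))$ bits. On every normalized instance it is $\epsilon$-accurate with probability at least $2/3$.
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\subsection{Analysis over All Layouts}
The \emph{complexity} of a layout is the least cost of a protocol that is $\epsilon$-accurate with probability at least $2/3$ on every normalized instance. Put $U=d\sqrt\kappa\log(1/\epsilon)$.

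\begin{theorem}\label{t:opt}
Let Assumption 1 hold and let $M\ge8C_0^2$.
\begin{enumerate}
\item[(i)] The least complexity of a balanced layout is $\Theta(\sqrt M\,U)$. The $\lfloor\sqrt M\rfloor\times\lfloor\sqrt M\rfloor$ grid attains this order.
\item[(ii)] If $PQ=M$, the $P\times Q$ grid has complexity $\Theta((P+Q)U)$. In particular, distributing only observations or only features has complexity $\Theta(MU)$.
\item[(iii)] Suppose a balanced layout has complexity at most $K\sqrt M\,U$. Then each machine can be assigned $O(Kd/\sqrt M)$ rows and columns so that at least a quarter of all entries lie in the submatrix assigned to their owner.
\item[(iv)] If instead the matrix is stored twice, once by rows and once by columns, then $O(U)$ bits suffice.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

These statements concern total bits on a blackboard for square ridge regression. They do not address latency, or the early-iteration running times measured in \cite{FK}.

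\newpage
\section{Appendix}
\subsection*{A\quad Problem Set-up}
The hypotheses of Theorem \ref{t:lower} are in force in Appendices A--E, except in Lemma \ref{l:spread}, which holds for every layout.

\begin{lem}\label{l:spread}
Let $\alpha_i=|E_i|/d^2$. Then $(4\sum_i\alpha_i^2)^{-1/2}\le\sigma\le3M$ and $\alpha_i\le1/4+2/\sigma$.
\end{lem}
\begin{proof}
Machine $i$ has share at least $\theta$ in at most $\alpha_id/\theta$ rows and at most $\alpha_id/\theta$ columns. So the fraction of entries with spread at most $1/\theta$ is at most $\sum_i\alpha_i^2/\theta^2$, which gives the lower bound. At most $2d^2/\sigma$ entries of one machine lie on a line where its share is at most $1/\sigma$. This gives $3/4\le2M/\sigma$ and the bound on $\alpha_i$.
\end{proof}

Vectors in $\R^{2d}$ are indexed by lines, rows first, and $y$ is padded with zeros. A vector $D$ also denotes the corresponding diagonal matrix, and $\|x\|_D^2=\sum_bD(b)x(b)^2$. Products and inequalities of vectors are coordinatewise. Note that $\sum_if_i=\one$.

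Put $\eta=\kappa^{-1/2}$ and let $m\in(0,1)$ solve $1-m^2=\eta m$. Let $X_i$ be $X$ with the entries outside $E_i$ set to zero, and define
\[
H_i=\begin{pmatrix}0&X_i\\-X_i^T&0\end{pmatrix},\quad \Lambda_i=I-m^2f_i,\quad G_i=(\Lambda_i+mH_i)^{-1},\quad T_i=G_i-I .
\]
Since $H_i$ is skew-symmetric,
\begin{equation}\label{ward}
\|G_ia\|_{\Lambda_i}^2=\ip{G_ia}{a},\qquad T_i=(m^2f_i-mH_i)G_i .
\end{equation}
Hence $\|G_i\|\le1/(1-m^2)$. By the resolvent identity, $T_i$ is an $O(\kappa)$-Lipschitz function of $X_i$ in Frobenius norm.

For a tuple $q=(q_1,\dots,q_M)$ of vectors write $q_{-i}=\sum_{j\ne i}q_j$. Let $x^*$ solve $((1-m^2)I+m\sum_iH_i)x^*=y$. Eliminating the row part shows that the column part of $mx^*$ is $w^*$. With $v_i^*=(m^2f_i-mH_i)x^*$ we obtain
\begin{equation}\label{system}
x^*=y+\sum_iv_i^*,\qquad v_i^*=T_i(y+v_{-i}^*).
\end{equation}

Let $s_i$ be the symmetric matrix of the variances of the entries of $H_i$. Its entries are $0$ or $1/d$, and $s_i\one=f_i$. Put $R_i=\sum_{k\ge1}(m^2s_i)^k$ and $\phi=1/\sigma$. Line $b$ is \emph{heavy} for machine $i$ if $f_i(b)>\phi$, and \emph{light} otherwise. Let $h_i$ be the indicator of the lines that are heavy for $i$.

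\begin{lem}\label{l:walk}
\begin{enumerate}
\item[(a)] $R_i\one\le4f_i$ and $(1-5\eta)f_i\le R_i(\one-f_i)\le f_i$.
\item[(b)] If $D\ge0$ and $\sum_bD(b)\le\phi d$, then $\sum_iR_iD\le5\phi\one$.
\item[(c)] There are vectors $\psi_j$ with $2(\one-f_j)\le\psi_j\le14(\one-f_j)$ and $\sum_{i\ne j}R_i(h_i\psi_i)\le\frac{13}{14}\psi_j$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Lemma \ref{l:spread} gives $s_i^2\one\le\alpha_i\one\le\one/2$. So $\sum_{k\ge0}s_i^k\one\le4\cdot\one$ and $R_i\one\le4f_i$. Since $R_i(I-m^2s_i)\one=m^2f_i$, we have $R_i(\one-f_i)=m^2f_i-(1-m^2)R_if_i$. Now use $1-m^2\le\eta$.

(b) We have $\sum_is_iD\le\phi\one$ and $R_iD\le s_iD+R_is_iD\le s_iD+4\phi f_i$.

(c) Define $Az=\sum_is_i(h_iz)$, so that $A\one\le\one$. Consider the entries of a line $b$. Let $\theta_1(b)$ be the fraction for which $b$ is heavy for the owner. Let $\theta_2(b)=A\one(b)$ be the fraction for which the other line of the entry is heavy for the owner, and $\theta_3(b)$ the fraction for which both are. Then $\theta_1+\theta_2\le1+\theta_3$, so $\theta_1\theta_2\le1/4+\theta_3$. By the definition of $\sigma$, the average of $\theta_3$ over the rows, or over the columns, is at most $1/4$. Each coordinate of $A^3\one$ is at most the average of $A^2\one$ over one side. That average equals the average of $\theta_1\theta_2$ over the other side. Hence $A^3\one\le\one/2$.

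Put $\Omega=2\sum_{k\ge0}A^k\one\le12\cdot\one$ and $\omega_i=s_i(2\cdot\one+h_i\Omega)$. Then $\sum_i\omega_i=\Omega$ and $2f_i\le\omega_i\le14f_i$. Let $\psi_j=\Omega-\omega_j$. On light lines $\omega_i\le14\phi\le1$, so $h_i\psi_i+\omega_i\le\one+h_i\Omega$. Therefore
\[
s_i(h_i\psi_i)+s_i(\omega_i-f_i)\le s_i(\one+h_i\Omega)=\omega_i-f_i .
\]
Iterating gives $R_i(h_i\psi_i)\le\omega_i-f_i\le\frac{13}{14}\omega_i$. Sum over $i\ne j$.
\end{proof}

\subsection*{B\quad Notation and Resolvent Estimates}
A quantity is \emph{bounded} if it is surely at most $(M\kappa\epsilon^{-1}\log d)^{O(1)}$. An event is \emph{likely} if it fails with probability at most $d^{-c}$, for an absolute $c>0$. A collection of errors is \emph{negligible} if it is likely that all of them are at most $d^{-c}$. We write $\approx$ and $\lap$ for equality and inequality up to negligible errors, \emph{simultaneously for all values of the indices involved}.

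The constant $C_0$ is chosen last. So bounded multiples of negligible errors are negligible. By Markov's inequality, errors that are both bounded and negligible stay negligible after conditional expectation on a given $\sigma$-field.

The \emph{mass} of a tuple is
\[
N(q)=\sum_j\|q_j\|_{\one-f_j}^2=\sum_i\sum_{j\ne i}\|q_j\|_{f_i}^2 .
\]
Let $D_{ib}$ be the indicator of $\{c:s_i(b,c)>0\}$, and $\one_{\rm col}$ that of the columns. A \emph{test} is one of the $O(Md)$ vectors $\one$, $\one_{\rm col}$, $f_i$, $\one-f_i$, $\one-h_i$, $h_i\psi_i$ and $D_{ib}$.

We use Gaussian concentration for Lipschitz functions. In particular $\Pr(\|H_i\|>3)\le e^{-d/2}$, because $\E\|X_i\|\le\E\|X\|\le2$. We also use two classical inequalities.
\begin{itemize}
\item (Talagrand \cite{Ta}.) Any law $\mu$ can be coupled with $\gamma=N(0,I/d)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\|\gamma)/d$.
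\item (Burkholder \cite{Bu}.) For martingale differences $Y_e$ in a Hilbert space and $n\ge2$, we have $\|\sum_eY_e\|_{L^n}\le(n-1)\|(\sum_e\|Y_e\|^2)^{1/2}\|_{L^n}$.
\end{itemize}

\begin{lem}\label{l:mom}
In operator norm, $\E T_i\approx0$ and $\E\,T_i^TDT_i\approx\mathrm{diag}(R_iD)$ for all tests $D$.
\end{lem}
\begin{proof}
Drop the index $i$ and let $Y=G^TDG$. The law of $H$ is invariant under conjugation by diagonal sign matrices. So $\E G$ and $\E Y$ are diagonal, with diagonals $g$ and $z$, say. By \eqref{ward}, $g>0$.

In the direction $J=e_be_c^T-e_ce_b^T$ we have $\partial G=-mGJG$ and $\partial Y=mG^TJY-mYJG$. Apply Gaussian integration by parts to the $(b,b)$ entries of $(\Lambda+mH)G=I$ and $(\Lambda-mH)Y=DG$. This gives
\begin{align*}
1&=\Lambda_{bb}g_b+m^2\textstyle\sum_cs(b,c)\,\E[G_{bb}G_{cc}-G_{cb}^2],\\
D_bg_b&=\Lambda_{bb}z_b+m^2\textstyle\sum_cs(b,c)\,\E[G_{cc}Y_{bb}-Y_{cc}G_{bb}+Y_{cb}(G_{cb}-G_{bc})].
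\end{align*}
The off-diagonal entries contribute a bounded multiple of $1/d$, since $s\le1/d$ and $\|G\|,\|Y\|$ are bounded. By concentration, so do the covariances of the diagonal entries. Thus
\[
g\,(\one-m^2f+m^2sg)\approx\one,\qquad z\,(\one-m^2f+m^2sg)-m^2g\,(sz)\approx Dg .
\]
Let $t=\max_b\max\{g_b,1/g_b\}$, and let $\theta$ bound the error in the first relation. The bracket lies between $1-m^2+m^2/t$ and $1-m^2+m^2t$. At an extremal $b$ we get either $(1-m^2)t+m^2\le1+\theta$ or $t(1-\theta)\le1-m^2+m^2t$. In both cases $t\approx1$. The second relation becomes $(I-m^2s)z\approx D$, so $z\approx D+RD$. Finally, $\E\,T^TDT=\mathrm{diag}(z-2Dg+D)$.
\end{proof}

\begin{lem}\label{l:stab}
For each $i$ let $\widetilde T_i$ be the mean of $T_i$ under a law for which $\Pr(\|H_i\|\le3)\ge1/2$. Suppose that $v_i=\widetilde T_i(y'+v_{-i})+r_i$ for all $i$. Then $\max_i\|v_i\|\le K_0(\|y'\|+\sum_i\|r_i\|)$, where $K_0$ is bounded.
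\end{lem}
\begin{proof}
Put $x=y'+\sum_iv_i$, $a_i=x-v_i$, $\rho=\sum_i\|r_i\|$ and $x_i=(I+\widetilde T_i)a_i=x-r_i$. By \eqref{ward}, $\ip{G_ia}{a}$ is always nonnegative, and it is at least $(1-m^2)\|a\|^2/16$ when $\|H_i\|\le3$. Hence $\|a_i\|\le32(\|x\|+\rho)/(1-m^2)$.

By \eqref{ward} and Jensen's inequality, $\|x_i\|_{\Lambda_i}^2\le\ip{x_i}{a_i}$. We sum this over $i$, using $\sum_i\Lambda_i=(M-m^2)I$ and $\sum_ia_i=(M-1)x+y'$. The result is
\[
(1-m^2)\|x\|^2\le\ip{x}{y'}+2\rho\|x\|+\rho\max_i\|a_i\| .
\]
This bounds $\|x\|$, and then $\|a_i\|$ and $\|v_i\|$, as required.
\end{proof}

\subsection*{C\quad Preparation of the Protocol}
By fixing the coins and padding, we may assume that the protocol is deterministic and writes exactly $B=\lfloor c_0\sigma d\sqrt\kappa\log(1/\epsilon)\rfloor$ bits. We modify it twice, without changing its output.

First we append a final phase that reveals the solution. The machines run gradient descent on the normal equations for $x^*$. They write all local products with $O(\log d)$ bits per coordinate, and at the end they write the resulting approximations $\tilde v_i$ of $v_i^*$. A bounded number of iterations gives $\|\tilde v_i-v_i^*\|\le1/d$ whenever all $\|H_i\|\le3$. We truncate so that the $\tilde v_i$ are always bounded. The total length is now a bounded multiple of $d$.

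The inputs that produce a given transcript form a product set. So \emph{given the transcript, $X_1,\dots,X_M$ are independent, and a message changes only the posterior law of the speaker's data}. The relative entropies of these posteriors with respect to the priors sum to $\log(1/\Pr(\text{transcript}))$, whose mean is at most the expected length $\ell$ of the transcript. By Talagrand's inequality there are matrices $X_i^0$ that have the prior law given the transcript and satisfy
\begin{equation}\label{transport}
\textstyle\sum_i\E\|X_i-X_i^0\|_F^2\le2\ell/d .
\end{equation}
Let $\hT_i$ be the posterior mean of $T_i$, and let $T_i^0$ be $T_i$ evaluated at $X_i^0$. For a bounded $K_1$,
\begin{equation}\label{level}
\textstyle\sum_i\E\|\hT_i-\E T_i\|_F^2\le\sum_i\E\|T_i-T_i^0\|_F^2\le K_1\ell/d .
\end{equation}

Call a law of $X_i$ \emph{regular} if, for every $n\ge1$ and every $n$-bit function $Z$ of $X_i$, it satisfies $\E\|\E[T_i|Z]-\E T_i\|_F^2\le2K_1n/d$. The prior is regular by \eqref{level}. Our second modification is the following. After each bit, and for as long as the speaker's posterior is not regular, the speaker writes a function $Z$ that violates regularity. A bit together with these extra messages is a \emph{step}.

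\begin{lem}\label{l:reg}
The first $t$ steps have expected length at most $2t$. At the end of each step all posteriors are regular.
\end{lem}
\begin{proof}
Stop after $t$ steps or after a fixed number of extra messages, whichever comes first. Let $\ell'$ be the expected number of extra bits. The increments of the martingale $(\hT_i)_i$ are orthogonal, so \eqref{level} gives $2K_1\ell'/d\le K_1(t+\ell')/d$. Hence $\ell'\le t$. Letting the cutoff grow proves the first statement and shows that every step ends almost surely. The second statement holds by construction.
\end{proof}

Take the coupling \eqref{transport} for the complete transcript. Let $\Gamma_i$ be the conditional expectation of $(T_i-T_i^0)^T(T_i-T_i^0)$ given the current transcript. It has the following property:
\begin{equation}\label{gamma}
\text{the current posterior of $X_i$ has a coupling with the prior such that }\E(T_i-T_i^0)^T(T_i-T_i^0)=\Gamma_i .
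\end{equation}
Both $\|\Gamma_i\|$ and $\E\operatorname{tr}\Gamma_i$ are bounded. So $\mathbf M=(\hT_i-\E T_i,\Gamma_i)_i$ is a martingale whose mean squared Frobenius norm is bounded.

We now group steps into \emph{epochs}. Let $\delta=d^{-1/100}$ and $S=d^{1/1000}$. An epoch ends at the first step at which $\mathbf M$ is at Frobenius distance at least $\delta$ from its value at the start of the epoch. It also ends at step $B$ and at the last step. Let $\F_e$ be generated by the transcript at the end of epoch $e$, and let a superscript $e$ denote values at that time. Put $\Delta_i^e=\hT_i^e-\hT_i^{e-1}$ and $\mu_e=\|\mathbf M^e-\mathbf M^{e-1}\|_F$. The observer's solution is defined by
\begin{equation}\label{observer}
v_i^0=0,\qquad a_i^e=y+v_{-i}^e,\qquad v_i^e=v_i^{e-1}+\Delta_i^ea_i^{e-1}.
\end{equation}

We \emph{halt} after the first epoch $e$ at which $\sum_{e'\le e}\mu_{e'}^2>S$ or $\max_i\|v_i^e\|>2K_0$. Then all $v_i^e$ are bounded and there are at most $L=\lceil S/\delta^2\rceil+3\le d^{1/40}$ epochs. We pad with empty epochs to get exactly $L$. Let $e_0$ be the epoch that ends at step $B$, or the halting epoch if that comes first. Note that $\E\sum_e\mu_e^2$ is bounded, and that
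\begin{equation}\label{small}
\|\Delta_j^e\|_F\le\delta\quad\text{unless $j$ is the last speaker of epoch $e$.}
\end{equation}
Write $X_{-j}$ for the data of all machines other than $j$.

\begin{lem}\label{l:fresh}
Fix $e$ and $j$.
\begin{enumerate}
\item[(a)] Take at most $d^3$ pairs $(\zeta,g)$ of bounded vectors determined by $\F_e$ and $X_{-j}$. Then $\E\max|\ip{\zeta}{(T_j-\hT_j^e)g}|$ and $\E\max|\ip{\zeta}{\Delta_j^{e+1}g}|$ are at most $d^{-2/5}$.
\item[(b)] If a matrix $A$ and a bounded vector $g$ are $\F_e$-measurable, then $\E\|A\Delta_j^{e+1}g\|^2\le d^{-2/5}\,\E\|A\|_F^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $\F_e$ and $X_{-j}$, the law of $X_j$ is regular. Let $Z$ encode the maximizing pair and the sign, using $O(\log d)$ bits. The first maximum has conditional mean $\E[\pm\ip{\zeta}{(\E[T_j|Z]-\hT_j^e)g}]$. By regularity this is a bounded multiple of $d^{-1/2}$. The same bound for the second maximum follows from Jensen's inequality, since $\hT_j^{e+1}=\E[T_j|\F_{e+1},X_{-j}]$. For (b), apply this conditional bound to each normalized row $\zeta$ of $A$, and use that $|\ip{\zeta}{\Delta_j^{e+1}g}|$ is bounded.
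\end{proof}

\subsection*{D\quad The Observer's Solution}
A \emph{window} is an interval $I=(k,l]$ of epochs. A \emph{family} $q$ assigns a tuple $q(I)$ to each window. We omit $I$ when it is clear. A family is a \emph{transform} if
\[
q_j(k,l]=\sum_{e=k+1}^l\xi_j^e,\qquad \xi_j^e=\Delta_j^e\,g_j(k,e-1),
\]
where $g_j(k,e-1)$ is bounded and $\F_{e-1}$-measurable. It is \emph{admissible} if $q(k,l]$ is bounded and $\F_l$-measurable, and $q$ differs negligibly from a transform. Sums of admissible families are admissible. Define
\[
u_j(k,l]=v_j^l-v_j^k,\qquad p_j(k,l]=(\hT_j^l-\hT_j^k)a_j^k,\qquad (\T q)_i(k,l]=\hT_i^l\,q_{-i}(k,l].
\]
The families $u$ and $p$ are admissible. The first is all that the observer learns in a window. The second is the part obtained from vectors that were known when the window began. The next proposition is applied to a fixed number of families.

\begin{pro}\label{p:gen}
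Let $q$ be admissible and let $D$ range over the tests.
\begin{enumerate}
\item[(a)] $\ip{\zeta}{q_j(k,l]}\approx0$, where for each $k$ and $j$ the vector $\zeta$ ranges over at most $d^2$ bounded vectors determined by $\F_k$ and $X_{-j}$.
\item[(b)] $(\T q)_i(k,l]\approx\sum_{e=k+1}^l\Delta_i^e\,q_{-i}(k,e-1]$ if $q$ is a transform. In all cases $\T q$ is admissible.
\item[(c)] $\|\sum_jq_j\|_D^2\approx\sum_j\|q_j\|_D^2$ and $\|q_{-i}\|_D^2\approx\sum_{j\ne i}\|q_j\|_D^2$. Moreover,
\[
\|T_iq_{-i}\|_D^2\approx\sum_{j\ne i}\|q_j\|_{R_iD}^2 .
\]
\item[(d)] $\|(\T q)_i\|_D^2\approx\ip{D(\T q)_i}{T_iq_{-i}}$, and $\|(\T q)_i\|_D^2\lap\sum_{j\ne i}\|q_j\|_{R_iD}^2$.
\end{enumerate}
\end{pro}
\begin{proof}
In (a)--(c) we may replace $q$ by its transform, which is bounded on a likely event. Part (a) follows by summing Lemma \ref{l:fresh}(a) over at most $L$ epochs.

\emph{Two machines in one epoch.} Let $j\ne j'$ and consider a sum $\sum_e\beta_e(\Delta_j^e,\Delta_{j'}^e)$. Here $\beta_e$ is a scalar or vector valued bilinear map, bounded with respect to the operator norms, and determined by $\F_{e-1}$ and the data of the remaining machines. By conditional independence, $\hT_j^e\otimes\hT_{j'}^e$ is the conditional mean of $T_j\otimes T_{j'}$ given $\F_e$ and those data. So the summands are martingale differences. By \eqref{small} and the halting rule, $\sum_e\|\Delta_j^e\|^2\|\Delta_{j'}^e\|^2$ is a bounded multiple of $\delta^2S$. Burkholder's inequality with $n=1000$ shows that the sum exceeds $d^{-1/200}$ in norm with probability at most $d^{-4}$. Hence
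\begin{equation}\label{same}
\text{any $d^3$ sums of this form are negligible.}
\end{equation}

\emph{Proof of (b).} Summation by parts gives
\[
\hT_i^lq_{-i}(k,l]=\sum_e\Delta_i^eq_{-i}(k,e-1]+(\E T_i)q_{-i}(k,l]+\sum_e(\hT_i^{e-1}-\E T_i)\xi_{-i}^e+\sum_e\Delta_i^e\xi_{-i}^e .
\]
The second term is negligible by Lemma \ref{l:mom}, and the fourth by \eqref{same}. By Lemma \ref{l:fresh}(b), the maximum of the third over all windows has mean at most a bounded multiple of $L^2d^{-1/5}$. The first term becomes a transform if we replace each integrand by zero when its norm exceeds a suitable bounded threshold. On a likely event this changes nothing.

\emph{Proof of (c).} Let $Y=D$, or let $Y=T_i^TDT_i$ with $i\notin\{j,j'\}$. Expand $\ip{q_j}{Yq_{j'}}$ into the terms $\ip{\xi_j^e}{Y\xi_{j'}^{e'}}$. The terms with $e\ne e'$ have a negligible sum, by Lemma \ref{l:fresh}(a) applied just before the later epoch. The same holds with $\E Y$ in place of $Y$. For $j\ne j'$, the terms with $e=e'$ have a negligible sum by \eqref{same}. This proves the first two relations. In view of Lemma \ref{l:mom}, the third follows once we show, for $j\ne i$, that
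\[
\sum_e\chi_e\approx0,\qquad\text{where }\chi_e=\max_{k,D}\big|\ip{\xi_j^e}{(T_i^TDT_i-\E\,T_i^TDT_i)\xi_j^e}\big| .
\]

Let $\Pi$ project onto the span of the at most $L$ vectors $g_j(k,e-1)$, and put $\Xi=\Delta_j^e\Pi$. Condition on $\F_e$, which fixes $\Xi$ and all the $\xi_j^e$. Couple the posterior of $X_i$ with the prior as in \eqref{gamma}, with a matrix $\Gamma$ chosen below. Under the prior, concentration bounds the mean of the maximum by a bounded multiple of $d^{-1/2}$. Passing from $T_i^0$ to $T_i$ changes the maximum by a bounded multiple of $\|\Xi\|_F\|(T_i-T_i^0)\Xi\|_F$. So, up to a bounded factor,
\begin{equation}\label{diag}
\E[\chi_e|\F_e]\le d^{-1/2}+\|\Xi\|_F\|(\Gamma_i^{e-1})^{1/2}\Xi\|_F+\|\Gamma-\Gamma_i^{e-1}\|^{1/2}\|\Delta_j^e\|_F^2 .
\end{equation}
By Lemma \ref{l:fresh}(b), the middle term has mean at most a bounded multiple of $L^{1/2}d^{-1/5}$.

If $i$ is not the last speaker of the epoch, its posterior did not change in the last step. We then take for $\Gamma$ the value of $\Gamma_i$ before that step, so that $\|\Gamma-\Gamma_i^{e-1}\|\le\delta$. If $i$ is the last speaker, we take $\Gamma=\Gamma_i^e$. Then $\|\Gamma-\Gamma_i^{e-1}\|\le\mu_e$, and $\|\Delta_j^e\|_F\le\min\{\delta,\mu_e\}$ by \eqref{small}. In both cases the last term of \eqref{diag} is at most $\delta^{1/2}\mu_e^2$. Therefore $\E\sum_e\chi_e$ is a bounded multiple of $L^{3/2}d^{-1/5}+\delta^{1/2}$, which proves (c).

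\emph{Proof of (d).} The first relation is Lemma \ref{l:fresh}(a) at epoch $l$, with $\zeta=D(\T q)_i$ and $g=q_{-i}$. It implies $\|(\T q)_i\|_D^2\lap\|T_iq_{-i}\|_D^2$, and (c) applies.
\end{proof}

From (d) and Lemma \ref{l:walk}(a), every admissible $q$ satisfies
\begin{equation}\label{contract}
N(\T q)\lap N(q),\qquad\textstyle\sum_i\|(\T q)_i\|^2\lap4N(q).
\end{equation}

\begin{pro}\label{p:sol}
It is likely that no halt occurs. Moreover, $v_i^e\approx\hT_i^ea_i^e$, $v_i^L\approx v_i^*$ and $u\approx p+\T u$.
\end{pro}
\begin{proof}
Proposition \ref{p:gen}(b) for $u(0,e]$, together with \eqref{observer}, gives $\hT_i^ev_{-i}^e\approx v_i^e-(\hT_i^e-\E T_i)y$. This is the first relation. Subtracting it at $k$ and $l$ gives the third.

By Doob's maximal inequality, it is likely that all posteriors at all times give probability at least $1/2$ to $\|H_i\|\le3$. Lemma \ref{l:stab} then gives $\|v_i^e\|\le2K_0$ for all $e$. Markov's inequality makes $\sum_e\mu_e^2\le S$ likely. So it is likely that no halt occurs.

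By \eqref{system}, $\tilde v_i\approx T_i(y+\tilde v_{-i})$. Conditioning on the complete transcript gives $\tilde v_i\approx\hT_i^L(y+\tilde v_{-i})$. Lemma \ref{l:stab} with $y'=0$, applied to $v^L-\tilde v$, yields $v^L\approx\tilde v\approx v^*$.
\end{proof}

\subsection*{E\quad Lower Bound for an Arbitrary Layout}
Let $N_k=N(u(k,L])$. This is the mass of the part of the solution that is unknown after epoch $k$.

\begin{claim}\label{c:flux}
We have $N(p(k,l])\lap5\eta N_k$ and $N_k\approx N(u(k,l])+N_l$. Also $(1-5\eta)/(5\eta)\lap N_0$ and $N_{e_0}/4\lap\|\hat w-w^*\|^2$.
\end{claim}
\begin{proof}
Put $q=u(k,L]$ and $\pi_i=(T_i-\hT_i^k)a_i^k$. Proposition \ref{p:sol} and \eqref{system} give $q_i\approx\pi_i+T_iq_{-i}$. The vector $T_i^TD\pi_i$ is determined by $\F_k$ and $X_i$. So Proposition \ref{p:gen}(a) and (c) yield
\begin{equation}\label{balance}
\|q_i\|_D^2\approx\|\pi_i\|_D^2+\sum_{j\ne i}\|q_j\|_{R_iD}^2 .
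\end{equation}
Take $D=\one-f_i$ and sum over $i$. Lemma \ref{l:walk}(a) gives $N(\pi)\lap5\eta N_k$. Since $\pi_i-p_i=(T_i-\hT_i^l)a_i^k$, Lemma \ref{l:fresh}(a) gives $\|p_i\|_D^2\approx\ip{Dp_i}{\pi_i}$. Hence $N(p)\lap N(\pi)$, which proves the first statement. The second is Proposition \ref{p:gen}(a) for the window $(l,L]$.

For $k=0$ we have $\pi_i\approx T_iy$. Concentration and Lemmas \ref{l:walk}(a) and \ref{l:mom} give $1-5\eta\lap N(\pi)$, which proves the third statement.

Finally take $k=e_0$ and put $t=\sum_i\|q_i\|_{\one_{\rm col}}^2$. The columns contribute at most $t$ to $N_{e_0}$. On the rows, $R_i\one_{\rm col}\ge m^2f_i$. So \eqref{balance} shows that the rows contribute at most $t/m^2$, up to a negligible error. Thus $N_{e_0}\lap3t$.

Up to a negligible error, $w^*-\hat w$ is the sum of an $\F_{e_0}$-measurable vector and the column part of $m\sum_iq_i$. By Proposition \ref{p:gen}(a), the second vector has a negligible component in the direction of the first. By (c), its squared norm is $\approx m^2t$. Since $m^2\ge3/4$, the last statement follows.
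\end{proof}

We now bring in the number of bits. Let $\hE$ denote conditional expectation given $\F_{e_0}$. Apply \eqref{transport} to the transcript at epoch $e_0$, and write $H_i=H_i^0+V_i$, where $H_i^0$ has the prior law given $\F_{e_0}$. By Lemma \ref{l:reg} and Markov's inequality,
\begin{equation}\label{budget}
\textstyle\sum_i\hE\|V_i\|_F^2\le80B/d\qquad\text{with probability at least }9/10 .
\end{equation}
Let $r=\T^2u$. For a window $I\subseteq(0,e_0]$ define
\[
x_i(I)=G_i\,r_{-i}(I),\qquad J(I)=\sum_i\big\|\hE[V_ix_i(I)]\big\|_{\one-h_i}^2 .
\]
The next two claims show that fast progress in a window requires a large $J$, and that $J$ cannot be large in many disjoint windows.

\begin{claim}\label{c:progress}
There is an absolute constant $C_1\ge1$ such that $N(u(I))\lap C_1\big(N(p(I))+J(I)\big)$ for all $I\subseteq(0,e_0]$.
\end{claim}
\begin{proof}
Let $\Psi(q)=\sum_j\|q_j\|_{\psi_j}^2$, so that $2N\le\Psi\le14N$. Let $\lambda=\sum_i\|(\T u)_i\|_{\one-h_i}^2$ be the mass that arrives on light lines. Proposition \ref{p:gen}(d) with $D=h_i\psi_i$, and Lemma \ref{l:walk}(c), give
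\[
\Psi(\T u)\lap\tfrac{13}{14}\Psi(u)+14\lambda .
\]
Now $\Psi^{1/2}$ is a seminorm and $u\approx p+\T u$. It follows that
\begin{equation}\label{lyap}
N(u)\lap C\,(N(p)+\lambda),
\end{equation}
where $C$ denotes an absolute constant.

To bound $\lambda$, apply $\hE$ to the first relation in Proposition \ref{p:gen}(d). This gives $\lambda\lap\sum_i\|\hE[T_iu_{-i}]\|_{\one-h_i}^2$. We have $u\approx\bar p+r$ with $\bar p=p+\T p$. By Jensen's inequality, Proposition \ref{p:gen}(c) and \eqref{contract},
\[
\textstyle\sum_i\|\hE[T_i\bar p_{-i}]\|^2\lap4N(\bar p)\lap16N(p).
\]

For the part $r$, use \eqref{ward}, the identity $x_i=r_{-i}+T_ir_{-i}$, and $\hE H_i^0=0$. They give
\[
\hE[T_ir_{-i}]=m^2f_i\,\hE x_i-m\,\hE[H_i^0T_ir_{-i}]-m\,\hE[V_ix_i].
\]
On the light lines, the first term has squared norm at most $\phi\,\hE\|x_i\|_{f_i}^2$. This is at most $2\phi(\|r_{-i}\|_{f_i}^2+\hE\|T_ir_{-i}\|^2)$. For an $\F_{e_0}$-measurable unit vector $\zeta$ supported on the light lines, $\hE\|H_i^0\zeta\|^2=\|\zeta\|_{f_i}^2\le\phi$. So by Cauchy--Schwarz the second term has squared norm at most $\phi\,\hE\|T_ir_{-i}\|^2$ on those lines.

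Summed over $i$, these two bounds total at most $14\phi N(r)\lap14\phi N(u)$, up to a negligible error. Hence $\lambda\lap C(N(p)+\phi N(u)+J)$. Insert this in \eqref{lyap} and use $\phi\le1/C_0$.
\end{proof}

\begin{claim}\label{c:bessel}
Let $W$ and $1/\nu$ be bounded. It is likely that every collection $\mathcal I$ of at most $W$ disjoint windows in $(0,e_0]$ satisfies
\[
\sum_{I\in\mathcal I}\frac{J(I)}{N(u(I))+\nu}\le81\,\phi\sum_i\hE\|V_i\|_F^2 .
\]
\end{claim}
\begin{proof}
Fix $i$ and a line $b$ that is light for $i$. Then $D=D_{ib}$ has at most $\phi d$ ones. Proposition \ref{p:gen}(c) and (d), Lemma \ref{l:walk}(b) and \eqref{contract} give
\begin{align*}
\|r_{-i}\|_D^2&\lap5\phi\textstyle\sum_j\|(\T u)_j\|^2\lap20\phi N(u),\\
\|T_ir_{-i}\|_D^2&\lap5\phi\textstyle\sum_j\|r_j\|^2\lap20\phi N(u).
\end{align*}
So $\|x_i(I)\|_D^2\lap80\phi N(u(I))$. If $I$ precedes $I'$, then $\ip{x_i(I)}{Dx_i(I')}\approx0$. This is Proposition \ref{p:gen}(a) for $r_j(I')$, $j\ne i$, with $\zeta=G_i^TDx_i(I)$. Both estimates are uniform in $i,b,I,I'$, and they survive $\hE$.

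Consider the random vectors $Dx_i(I)/(N(u(I))+\nu)^{1/2}$, $I\in\mathcal I$, with the inner product $\hE\ip{\cdot}{\cdot}$. Since $W$, $1/\nu$ and $1/\phi$ are bounded, their Gram matrix has norm at most $81\phi$. Row $b$ of $V_i$, which we call $V_{ib}$, vanishes outside the support of $D$. Bessel's inequality therefore gives
\[
\sum_{I\in\mathcal I}\frac{\big(\hE\ip{V_{ib}}{x_i(I)}\big)^2}{N(u(I))+\nu}\le81\phi\,\hE\|V_{ib}\|^2 .
\]
Sum over the light lines $b$ and over $i$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:lower}}
\begin{proof}
Let $W=\lfloor 12960\,C_1\phi B/d\rfloor+1$ and $\nu=\epsilon/(6W)$. Work on the event that \eqref{budget} and all the likely events above hold. It has probability at least $4/5$.

Call a window in $(0,e_0]$ \emph{loud} if $J(I)\ge(N(u(I))+\nu)/(2C_1)$. By Claim \ref{c:bessel} and \eqref{budget}, there cannot be $W$ disjoint loud windows. Starting from epoch $0$, repeatedly cut off the shortest loud window that begins at the current position, for as long as one exists. Then separate the last epoch of each loud window from the rest of it. This partitions $(0,e_0]$ into at most $2W$ windows, each of which is either not loud or a single epoch.

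For a single epoch, $u=p$. For a window that is not loud, Claim \ref{c:progress} gives $N(u)\le2C_1N(p)+2\nu$. In both cases, Claim \ref{c:flux} shows that the window $(k,l]$ satisfies
\[
N_l\ge(1-10C_1\eta)N_k-3\nu .
\]
Also $N_0\ge1/(10\eta)$, and $\eta W\le12960\,C_1c_0\log(1/\epsilon)+\eta$. For small $c_0$ and large $C_0$ we conclude that
\[
N_{e_0}\ge\frac{(1-10C_1\eta)^{2W}}{10\eta}-\epsilon\ge\frac{\epsilon^{1/4}}{30\eta}.
\]
By the last statement of Claim \ref{c:flux}, and since $\eta\ge\sqrt\epsilon$,
\[
F(\hat w)-F(w^*)\ge\eta^2\|\hat w-w^*\|^2\ge\frac{\eta\,\epsilon^{1/4}}{200}\ge\frac{\epsilon^{3/4}}{200}>\epsilon .
\]
The last inequality holds because $\epsilon\le1/C_0$.
\end{proof}

\subsection*{F\quad Upper Bound on a Grid}
\subsubsection*{Proof of Theorem \ref{t:upper}}
\begin{proof}
Let $A=(X^TX+I/\kappa)/20$. Its eigenvalues lie in $[(1-\beta)^2,1/2]$. By \eqref{track},
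\[
w_{t+1}=z_t-A(z_t-w^*)-(e_t-e_{t-1}),\qquad e_t=(X^T\bar n_t+\bar n_t')/20,
\]
where $\bar n_t$ and $\bar n_t'$ are the summed rounding errors of lines 4 and 5. The $e_t$ are martingale differences, and $\E\,e_te_t^T\preceq(P+Q)\gamma_t^2I=\beta^tI/d$.

Along an eigenvector with eigenvalue $\alpha$, the recursion has characteristic polynomial
\[
\zeta^2-(1+\beta)(1-\alpha)\zeta+\beta(1-\alpha).
\]
Its value at $1$ is $\alpha$. The mean of its roots is at distance $\alpha+(1-\beta)(1-\alpha)/2\le0.96\sqrt\alpha$ from $1$. So the roots $\zeta,\bar\zeta$ are complex, with
\[
|\zeta|^2=\beta(1-\alpha)\ge1/3,\qquad|1-\zeta|=\sqrt\alpha,\qquad|\operatorname{Im}\zeta|\ge\sqrt\alpha/4 .
\]
The impulse response is $\operatorname{Im}\zeta^k/\operatorname{Im}\zeta$. The noise enters in differenced form. Thus $e_{t-k}$ affects $w_t$ with a coefficient $O(|\zeta|^k)$, and $w_t-w_{t-1}$ with a coefficient $O(\sqrt\alpha|\zeta|^k)$. Because $w_0=w_{-1}$, the initial error obeys the same two bounds with $k=t$.

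Now $\sum_k\alpha|\zeta|^{2k}\beta^{t-k}\le\beta^t$ and $20\ip{w^*}{Aw^*}=F(0)-F(w^*)\le1$. Summing over the $d$ eigenvectors gives
\[
\E F(w_t)-F(w^*)=O(\beta^t),\qquad\E\|z_t-z_{t-1}\|^2=O(\beta^t).
\]

A machine rounds the vector $b_t-b_{t-1}-2n_{t-1}+n_{t-2}$. For every $z$ we have $\sum_{p,q}\|X_{pq}z_q\|^2\le9\|z\|^2$, and the same holds for $X^T$. Moreover, $\E\|\rho_t-\rho_{t-1}\|^2=O(\beta^t)$. So the vectors rounded in iteration $t$ have total mean squared norm $O(\beta^t)=O((P+Q)d\gamma_t^2)$. They have $2(P+Q)d$ coordinates, so the iteration costs $O((P+Q)d)$ bits in expectation.

Run $O(\sqrt\kappa\log(1/\epsilon))$ iterations, so that the expected gap is at most $\epsilon/6$. Abort if the cost reaches six times its expected bound. Markov's inequality completes the proof.
\end{proof}

\subsection*{G\quad The Optimal Layout}
\subsubsection*{Proof of Theorem \ref{t:opt}}
\begin{proof}
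The instance of Assumption 2 is normalized with probability at least $1-e^{-d/2}$. By Theorem \ref{t:lower}, a layout with spread $\sigma\ge C_0$ therefore has complexity greater than $c_0\sigma U$.

A balanced layout has $\sum_i\alpha_i^2\le2/M$, so $\sigma\ge\sqrt{M/8}\ge C_0$ by Lemma \ref{l:spread}. The $\lfloor\sqrt M\rfloor\times\lfloor\sqrt M\rfloor$ grid is balanced, and Theorem \ref{t:upper} gives (i). The $P\times Q$ grid has $\sigma\ge\max\{P,Q\}/2\ge C_0$, which gives (ii).

In (iii) we have $\sigma\le K\sqrt M/c_0$. Assign to each machine the lines on which its share is at least $1/\sigma$. There are at most $2\sigma d/M$ such rows and at most $2\sigma d/M$ such columns. By the maximality of $\sigma$, at least a quarter of the entries have spread at most $\sigma$. Each of them lies in the submatrix assigned to its owner.

For (iv), perform line 4 of Algorithm \ref{alg} on the copy stored by rows and line 5 on the copy stored by columns, with $\gamma_t^2=\beta^t/(2d)$. Each line then tracks only $d$ coordinates, and Appendix F applies with $P+Q$ replaced by $2$.
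\end{proof}

\end{document}
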